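\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\prob}{$P_n\mid conc,pmtn\mid C_{\max}$}
\newcommand{\ins}[1]{\textsf{#1}}

\title{Preemptive Makespan Scheduling with Concurrency Constraints is Weakly NP-Hard at Pathwidth Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Preemptive Makespan Scheduling with Concurrency Constraints}
\institute{}

\begin{document}

\sloppy
\maketitle

\begin{abstract}
This paper studies preemptive makespan minimization under concurrency constraints, also known as \textsc{Multicoloring} or \textsc{Weighted Coloring}. Each job $j$ needs $p_j$ unit time slots, and jobs that are adjacent in a given conflict graph may not share a slot. The problem is known to be solvable in polynomial time for treewidth two, and in pseudo-polynomial time for every fixed treewidth. We prove that with binary processing times it is NP-complete already on graphs of pathwidth three and maximum degree three. For every fixed pathwidth $k\geq 3$, it is NP-hard even to approximate the makespan within an additive error of $2^{k/2-13}/k$.

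\hspace{15pt}
For unary processing times, we answer a question of Bodlaender, Hermelin, and van Leeuwen: the problem is XALP-complete parameterized by treewidth and XNLP-complete parameterized by pathwidth. Assuming the Strong Exponential Time Hypothesis, we also determine asymptotically the best possible exponent of $\max_j p_j$ in a pseudo-polynomial algorithm. It is $(1-o(1))2^{k}$ for pathwidth~$k$ and $(1-o(1))2^{k+1}$ for treewidth~$k$.

\keywords{treewidth \and pathwidth \and preemptive scheduling \and multicoloring \and XALP \and SETH}
\end{abstract}

\section{Introduction}

In preemptive concurrency constrained scheduling we are given $n$ jobs, as many identical machines as we like, and a \emph{conflict graph} $G=(\{1,\ldots,n\},E)$ whose edges are the pairs of jobs that must never run together. Time is divided into unit \emph{slots} $1,2,\ldots$, and job $j$ needs $p_j\geq1$ of them. A job may be interrupted between any two slots. A \emph{schedule} $S$ therefore gives each job $j$ a set $S(j)$ of $p_j$ slots, and it is \emph{feasible} if $S(i)\cap S(j)=\emptyset$ whenever $\{i,j\}\in E$. Its \emph{makespan} $C_{\max}$ is the last slot in use. In three-field notation~\cite{Graham}, minimizing the makespan is the problem \prob. Its decision version asks for a feasible schedule with $C_{\max}\leq N$. We write $p=\max_j p_j$.

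If we read slots as colors, this is the classical \textsc{Multicoloring} or \textsc{Weighted Coloring} problem. It is solvable in polynomial time on perfect graphs~\cite{GLS}. It is also a basic model of channel assignment, and is NP-hard on the subgraphs of the triangular lattice that arise there~\cite{MR}.

\paragraph{Bounded treewidth conflict graphs:}
Kilakos and Marcotte~\cite{KM} proved that on series-parallel graphs the optimum equals the fractional optimum rounded up. This gives a polynomial-time algorithm for treewidth two, even when processing times are written in binary (see also Zhou and Nishizeki~\cite{ZN}). For every fixed treewidth, Halld\'orsson and Kortsarz~\cite{HK} gave an approximation scheme, and Ito, Nishizeki, and Zhou~\cite{INZ} gave an exact algorithm that is polynomial in $n$ and $p$. To our knowledge, neither a polynomial-time algorithm nor NP-hardness was known for binary processing times and any fixed treewidth above two.

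Bodlaender, Hermelin, and van Leeuwen~\cite{BHL} classified a range of non-preemptive problems with unary data as FPT or XALP-complete for the parameter treewidth. They noted that the preemptive makespan problem is FPT when $p$ is an additional parameter, and asked what happens when it is not.

\paragraph{Coloring graphs with twins:}
Replacing each job $j$ by a clique of $p_j$ twins turns the unary problem into \textsc{Chromatic Number}. The closest known lower bounds are stated in this language. Under the Exponential Time Hypothesis (ETH), Lampis~\cite{Lampis} excluded time $n^{o(k)}$ for graphs of \emph{modular pathwidth}~$k$, that is, of pathwidth $k$ after each twin class is collapsed to a vertex. This already makes an FPT algorithm for our problem unlikely. For the much larger class of graphs of clique-width $k$, Fomin \emph{et al.}~\cite{FGLSZ} excluded time $f(k)\cdot n^{2^{o(k)}}$ under ETH. Bodlaender \emph{et al.}~\cite{BGJJL} proved XNLP-completeness for linear clique-width.

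\subsection*{Our results}

We determine the width at which \prob{} becomes NP-hard and, under the Strong Exponential Time Hypothesis (SETH), how its cost grows beyond that point. Table~\ref{tab:results} gives an overview.

\begin{table}[t]
\begin{center}
\begin{tabular}{c||c|c|c}
 & binary $p_j$, fixed $k$ & unary $p_j$, parameter $k$ & best exponent of $p$\\
\hline\hline
$tw\leq 2$ & polynomial~\cite{KM} & -- & --\\
\hline
$pw\leq k$ & NP-complete for $k\geq3$ & XNLP-complete & $(1-o(1))\,2^{k}$\\
\hline
$tw\leq k$ & NP-complete for $k\geq3$ & XALP-complete & $(1-o(1))\,2^{k+1}$
\end{tabular}
\end{center}
\caption{The complexity of preemptive makespan minimization. The last column assumes SETH, ignores polynomial factors in $n$, and is asymptotic in $k$.}
\label{tab:results}
\end{table}

Our main result is that with binary processing times the problem is NP-complete on graphs of pathwidth three and maximum degree three (Theorem~\ref{thm:three}). Since treewidth two is polynomial, three is the exact threshold for both pathwidth and treewidth, unless P${}={}$NP. The hardness persists if extra slots are allowed: for each fixed pathwidth $k\geq3$, it is NP-hard to come within $2^{k/2-13}/k$ slots of the optimum (Theorem~\ref{thm:additive}).

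With unary processing times, the problem is XALP-complete for treewidth and XNLP-complete for pathwidth (Theorem~\ref{thm:xalp}). Dynamic programming solves it in $O^*(p^{2^k})$ time for pathwidth $k$, and in $O^*(p^{2^{k+1}})$ time for treewidth $k$.\footnote{The $O^*$ notation hides factors that are polynomial in $n$ for fixed $k$.} Under SETH, both exponents are optimal up to a factor of $1-o(1)$ (Theorem~\ref{thm:seth}). Passing from pathwidth to treewidth thus essentially squares the running time. It also follows that under ETH, \textsc{Chromatic Number} has no $f(k)\cdot n^{o(2^k)}$-time algorithm for modular pathwidth or clique-width $k$ (Corollary~\ref{cor:chromatic}). This strengthens the two ETH bounds quoted above when the number of colors is unrestricted.

Since slots are interchangeable, the only information that crosses a separator is the number of slots used by each subset of its jobs. We treat these counts as the memory of a nondeterministic program. (Counts of this kind also carry the information in~\cite{FGLSZ}.) At width three only four counts are free, and the instructions we have allow unintended steps that we cannot check on the spot. We overcome this with a linear potential that never decreases, increases at every unintended step, and must be zero at the end.

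\section{Preliminaries}

We write $[N]=\{1,\ldots,N\}$. A tree or path decomposition of width $k$ is always given with the input, and our reductions produce one. A graph of treewidth $k$ is $(k+1)$-colorable, so an algorithm may assume $N<(k+1)p$.

\paragraph{Complexity classes and hypotheses:}
XNLP consists of the parameterized problems that a nondeterministic machine decides in $f(k)|I|^{O(1)}$ time and $f(k)\log|I|$ space, where $|I|$ is the input length. For XALP the machine also has a stack. Hardness is under reductions that use FPT time and $f(k)+O(\log|I|)$ space. In \textsc{Precoloring Extension} we must decide whether a proper coloring of some vertices of a graph $H$, with colors from $[q]$, extends to a proper $q$-coloring of $H$. This problem is XALP-complete for treewidth~\cite{BGJPP} and XNLP-complete for pathwidth~\cite{BGNS}.

ETH states that for some $\delta>0$, \textsc{3-SAT} on $\nu$ variables has no $O(2^{\delta\nu})$-time algorithm. Call a CNF formula an \emph{$(r,\Delta)$-formula} if each clause has at most $r$ literals and each variable occurs in at most $\Delta$ clauses. By the sparsification lemma, SETH implies that for every $\delta>0$ there are $r$ and $\Delta$ such that satisfiability of $(r,\Delta)$-formulas has no $O(2^{(1-\delta)\nu})$-time algorithm~\cite{IP,IPZ}.

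\paragraph{Dynamic programming over histograms:}
The \emph{histogram} of a set $X$ of jobs in a schedule maps each $I\subseteq X$ to the number of slots in $[N]$ in which the running jobs of $X$ are exactly those of $I$. A function $h:2^X\to\mathbb{Z}_{\geq0}$ is a \emph{valid histogram} if it vanishes on sets that contain an edge, $\sum_I h(I)=N$, and $\sum_{I\ni j}h(I)=p_j$ for all $j\in X$. Its \emph{restriction} to $Y\subseteq X$ maps $J\subseteq Y$ to $\sum_{I:I\cap Y=J}h(I)$. The next lemma is the idea behind the algorithm of~\cite{INZ}.

\begin{lemma}\label{lem:glue}
A feasible schedule with $C_{\max}\leq N$ exists if and only if the bags of the decomposition can be given valid histograms such that any two adjacent bags have the same restriction to their intersection.
\end{lemma}

\begin{proof}
The histograms of a feasible schedule have these properties. Conversely, realize the histogram of the root bag arbitrarily, and proceed top-down. Suppose that the parent $X'$ of a bag $X$ is scheduled with histogram $h_{X'}$. For each $J\subseteq X\cap X'$, there are exactly $\sum_{I:I\cap X'=J}h_X(I)$ slots in which $J$ is the running part of $X\cap X'$. Divide them among these sets $I$ according to $h_X$. This schedules the jobs of $X\setminus X'$, none of which was scheduled before. The result is feasible because every job and every edge lies in a bag. \qed
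\end{proof}

The same proof works for real-valued histograms and preemption at arbitrary times. For fixed $k$, the fractional optimum used in~\cite{KM} is thus the value of a linear program of polynomial size.

\begin{theorem}\label{thm:dp}
\prob{} is solvable in $O^*(p^{2^{k+1}})$ time given a tree decomposition of width $k$, and in $O^*(p^{2^k})$ time given a path decomposition of width $k$.
\end{theorem}

\begin{proof}
Working bottom-up, store for each bag the valid histograms that agree with some stored histogram of each child. By Lemma~\ref{lem:glue}, we accept if the root stores a histogram. A bag $X$ has at most $(N+1)^{2^{|X|}}$ histograms, which gives the first bound.

For a path decomposition, assume that the end bags are empty and that consecutive bags differ in one job. Only bags of size $k+1$ are too expensive. Such a bag is entered by adding a job $j'$ and left by removing a job $j$, and we jump over it. If $j=j'$, keep the histograms in which at least $p_j$ slots contain no neighbor of $j$.

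Otherwise, let $Z$ consist of the other $k-1$ jobs. Write a histogram of $Z\cup\{j\}$ as $(g,\alpha)$, where $g$ is its restriction to $Z$ and $\alpha(I)$ is its value on $I\cup\{j\}$. Write a histogram of $Z\cup\{j'\}$ as $(g,\beta)$ in the same way. If both are valid, they have a common valid extension exactly when $\{j,j'\}\notin E$ or $\alpha\leq g-\beta$. So it suffices to know, for every pair $(g,\gamma)$, whether some stored $(g,\alpha)$ has $\alpha\leq\gamma$. This table has $(N+1)^{2^k}$ entries. An entry is true if $(g,\gamma)$ is stored, or if lowering one coordinate of $\gamma$ by one gives a true entry. Hence we can fill the table in $O^*(p^{2^k})$ time. \qed
\end{proof}

\begin{corollary}\label{cor:member}
With binary processing times, \prob{} is in NP for every fixed treewidth. With unary processing times, it is in XALP for treewidth and in XNLP for pathwidth.
\end{corollary}

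\begin{proof}
A histogram of a bag takes $O(2^k\log(N+1))$ bits, so Lemma~\ref{lem:glue} gives the certificate for NP. In the unary case, guess the histograms in postorder, and keep each on the stack until it has been compared with that of its parent. On a path no stack is needed. \qed
\end{proof}

\section{From Programs to Conflict Graphs}\label{sec:programs}

In this section we describe a small programming language, and translate its programs into scheduling instances. A \emph{face} of the cube $\{0,1\}^k$ is a subset obtained by prescribing one or more coordinates. It is a \emph{facet} if exactly one coordinate is prescribed. We write $u^i$ for the point that differs from $u$ only in coordinate $i$, and $z(F)$ for $\sum_{u\in F}z(u)$. A \emph{state} is a function $z:\{0,1\}^k\to\mathbb{Z}$ with $z(F)=0$ for every facet $F$.

\begin{definition}
A \emph{cube program} of dimension $k$ is a rooted tree in which each edge carries one of the following instructions.
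\begin{itemize}
\item $\ins{Test}(F,c)$, for a face $F$ and an integer $c$, requires $z(F)\geq c$ and leaves $z$ unchanged.
\item $\ins{Flip}(i)$ exchanges $z(u)$ and $z(u^i)$ for all pairs $\{u,u^i\}$.
\item $\ins{Move}(F,P)$, for a facet $F$ that prescribes coordinate $i$ and a set $P\subseteq F$, chooses any $g:F\to\mathbb{Z}$ with $g(F)=0$ and $g\geq0$ on $F\setminus P$. For each $u\in F$, it subtracts $g(u)$ from $z(u)$ and adds it to $z(u^i)$.
\end{itemize}
A \emph{run} from $z$ assigns a state to every node, with $z$ at the root, so that each instruction can turn the state of the parent into that of the child. The run is \emph{$D$-bounded} if all its states and all chosen functions $g$ take values in $[-D,D]$.
\end{definition}

Let $\Pi$ be a cube program with $L\geq 1$ instructions. Let $D\geq1$ be an integer that bounds $|c|$ in all its tests. Choose an integer $M\geq(L+3)D$, and set $N=2^kM$. We construct an instance with makespan bound $N$ by going through $\Pi$ top-down.

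At each node we keep a \emph{nominal histogram} $\bar h:\{0,1\}^k\to\mathbb{Z}$ with total $N$, and for each coordinate $i$ a \emph{current job} $j_i$ and a bit $\sigma_i$. They satisfy
\begin{equation}\label{eq:inv}
p_{j_i}=\bar h(\{u:u_i=\sigma_i\}).
\end{equation}
In a schedule, the \emph{position} of a slot $t\in[N]$ at this node is the point $u$ for which $u_i=\sigma_i$ if and only if $t\in S(j_i)$. The state will be the number of slots at each position minus $\bar h$. At the root, $\bar h$ is constantly $M$, all $\sigma_i$ are $1$, and the current jobs are $k$ pairwise non-conflicting \emph{input jobs} with processing time $N/2$.

To \emph{renew} coordinate $i$ with \emph{loss} $\lambda$, we create a job with processing time $N-p_{j_i}-\lambda$ in conflict with $j_i$, make it the current job, and change $\sigma_i$. The new job uses all but $\lambda$ of the slots outside $S(j_i)$. Scheduling it therefore amounts to choosing $\lambda$ slots in the facet $\{u:u_i\neq\sigma_i\}$, for the old $\sigma_i$, and moving each from its position $u$ to $u^i$. With loss $0$ no slot moves. The instructions are translated as follows.
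\begin{itemize}
\item For $\ins{Flip}(i)$, change $\sigma_i$ and exchange $\bar h(u)$ with $\bar h(u^i)$ for all pairs $\{u,u^i\}$.
\item For $\ins{Move}(F,P)$, first renew $i$ with loss $0$ if necessary, so that $F=\{u:u_i\neq\sigma_i\}$. Then renew $i$ with loss $D|P|$, and transfer $D$ from $\bar h(u)$ to $\bar h(u^i)$ for each $u\in P$.
\item For $\ins{Test}(F,c)$, renew each prescribed coordinate $i$ once or twice with loss $0$, so that $\sigma_i$ differs from the prescribed value. Then add a \emph{test job} with processing time $\bar h(F)+c$, in conflict with the current jobs of these coordinates. The slots available to it are exactly those with position in $F$.
\end{itemize}
Each step preserves~\eqref{eq:inv}. We always have $\bar h\geq M-LD\geq3D$, so all processing times lie between $1$ and $N-1$. This completes the construction.

\begin{lemma}\label{lem:width}
The instance has $O(kL)$ jobs and a tree decomposition of width at most $k$ whose root bag consists of the input jobs. If $\Pi$ is a path, then so is the decomposition, and the maximum degree is at most $\max\{3,k\}$.
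\end{lemma}

\begin{proof}
Follow the tree $\Pi$. Use the current jobs as a bag at each node, and the current jobs together with the new job as a bag whenever a job is created. A test job has at most $k$ neighbors. If $\Pi$ is a path, any other job is adjacent only to its predecessor, its successor, and at most one test job. \qed
\end{proof}

We view a histogram of the input jobs as a function on $\{0,1\}^k$.

\begin{lemma}\label{lem:compile}
If a feasible schedule with $C_{\max}\leq N$ gives the input jobs the histogram $h$, then $\Pi$ has a run from $h-M$. If $\Pi$ has a $D$-bounded run from $z$, then every schedule of the input jobs in $[N]$ with histogram $z+M$ extends to a feasible schedule with $C_{\max}\leq N$.
\end{lemma}

\begin{proof}
Given a schedule, let $z(u)$ at each node be the number of slots at position $u$ minus $\bar h(u)$. This is a state by~\eqref{eq:inv}. Flips act as required, and a test job fits if and only if $z(F)\geq c$. In a move, let $f(u)\geq0$ slots go from $u$ to $u^i$, so that $f(F)=D|P|$. Then $z$ changes according to the function $g$ that equals $f-D$ on $P$ and $f$ on $F\setminus P$. This is a permitted choice.

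Given a $D$-bounded run, schedule the jobs top-down so that $\bar h(u)+z(u)$ slots are at each position $u$. In a move, define $f$ from $g$ by the same rule. Then $f(F)=D|P|$ and $0\leq f(u)\leq2D\leq\bar h(u)+z(u)$, so the required slots exist. Every test job fits, because its test succeeds. \qed
\end{proof}

The construction takes time polynomial in $L$, $2^k$, and $\log M$. Each value $\bar h(F)$, and each current job, can be found by walking to the root with one face and one counter. So $O(k+\log M)$ working space suffices.

\section{Binary Processing Times}

\subsection{Pathwidth three}

We write a cube program of dimension three that holds two integers $a$ and $b$, can guess either of them, and can add $a$ to $b$. This is enough to test the residue of $b$ modulo any small number.

For $u\in\{0,1\}^3$, let $s_i=(-1)^{u_i}$ and $\xi(u)=(s_2s_3,\,s_1s_3,\,s_1s_2,\,s_1s_2s_3)$. We describe a state $z$ by the vector $x=\frac14\sum_u z(u)\xi(u)$. Since $z$ is orthogonal to the functions $1,s_1,s_2,s_3$, Fourier inversion gives $z(u)=\frac12\langle x,\xi(u)\rangle$. In particular, $z(u)+z(u^i)=\xi(u)_i\,x_i$ for $i\leq3$. Hence the states are exactly the vectors $x\in\mathbb{Z}^4$ with an even coordinate sum. In these coordinates the instructions act as follows.
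\begin{itemize}
\item We can test $x_i\geq c$ and $x_i\leq c$ for $i\leq3$. We can also test $\langle\tau,x\rangle\geq0$ for every $\tau\in\{-1,1\}^4$ with $\tau_1\tau_2\tau_3=1$, as these are the eight vectors $\xi(u)$.
\item $\ins{Flip}(i)$ negates the three coordinates other than $x_i$.
\item A move in coordinate $i$ adds $\frac12\sum_{u\in F}g(u)v(u)$ to $x$, where $v(u)=\frac12(\xi(u^i)-\xi(u))$. This vector has a $0$ in position $i$ and $\pm1$ elsewhere. One of the two facets yields the four such vectors whose nonzero entries have product $1$. The other yields the four with product $-1$.
\end{itemize}

Let $e_1,\ldots,e_4$ be the unit vectors, and let $\alpha,\beta,\gamma$ be distinct indices, one of which is $4$. Let $w=\pm e_\alpha$ and $r=e_\beta\pm e_\gamma$, with independent signs, and put $r'=2e_\beta-r$. The nonzero entries of the four vectors
\[
-w+r,\qquad -w-r,\qquad w+r',\qquad w-r'
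\]
have the same product. So these are the vectors $v(u)$ of one facet $F$. We define $\ins{Slide}(r,w)$ as $\ins{Move}(F,P)$, where $P$ consists of the points that give the first two vectors. If $g$ takes the values $g_1,\ldots,g_4$, in the order above, we call $g_3+g_4\geq0$ the \emph{leak}. We say that $\phi\in\mathbb{R}^4$ \emph{guards} the slide if $\langle\phi,r\rangle=0$ and $\langle\phi,w\rangle>|\phi_\beta|$.

\begin{lemma}\label{lem:slide}
The executions of $\ins{Slide}(r,w)$ with leak zero add exactly the integer multiples of $r$ to $x$. An execution with positive leak strictly increases $\langle\phi,x\rangle$ for every guard $\phi$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the leak. Since $g_1+g_2=-\lambda$, the slide adds
\[
\lambda w+\tfrac12(g_1-g_2)\,r+\tfrac12(g_3-g_4)\,r'
\]
to $x$. If $\lambda=0$, then $g=(t,-t,0,0)$ for an arbitrary integer $t$, and this vector is $tr$. In general, $|g_3-g_4|\leq\lambda$, and $\langle\phi,r'\rangle=2\phi_\beta$ for a guard $\phi$. So $\langle\phi,x\rangle$ increases by at least $\lambda(\langle\phi,w\rangle-|\phi_\beta|)$. \qed
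\end{proof}

Our potential is $\Phi=x_1+x_4$. The states with $\Phi=0$ and $x_3=0$ are exactly the vectors $[a,b]=(a,2b,0,-a)$ with $a,b\in\mathbb{Z}$. We use five routines.
\begin{itemize}
\item $\ins{Check}(c,c')$ tests $2c\leq x_2\leq2c'$.
\item \ins{Negate} performs $\ins{Flip}(2)$ and $\ins{Flip}(3)$.
\item \ins{GuessA} performs $\ins{Slide}(e_1-e_4,e_3)$ and tests $x_3=0$.
\item \ins{GuessB} performs $\ins{Slide}(e_2+e_3,e_4)$ and $\ins{Slide}(e_2-e_3,e_4)$, and tests $x_3=0$.
\item \ins{Add} performs, for $i=1,\ldots,6$, $\ins{Slide}(r_i,w_i)$ followed by the test $\langle\tau_i,x\rangle\geq0$, with the vectors of Table~\ref{tab:add}. It then performs $\ins{Slide}(r_7,w_7)$, tests $x_3=0$, and performs $\ins{Flip}(1)$.
\end{itemize}

\begin{table}[t]
\[
\begin{array}{c||c|c|c||c|c}
i & r_i & w_i & \tau_i & \phi_i & \text{state after step } i\\
\hline\hline
0 & & & & (2,0,0,2) & (a,\ 2b,\ 0,\ -a)\\
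1 & e_2+e_3 & e_4 & (1,1,1,-1) & (3,1,1,1) & (a,\ b-a,\ -a-b,\ -a)\\
2 & e_2-e_4 & e_1 & (0,-2,0,0) & (3,-1,1,1) & (a,\ 0,\ -a-b,\ b-2a)\\
3 & e_2+e_4 & e_1 & (1,-1,-1,-1) & (4,-2,0,0) & (a,\ 2a,\ -a-b,\ b)\\
4 & e_3+e_4 & e_1 & (-1,1,-1,-1) & (3,-1,-1,-1) & (a,\ 2a,\ -b,\ a+b)\\
5 & e_2-e_4 & e_1 & (0,2,0,0) & (3,1,-1,-1) & (a,\ 0,\ -b,\ 3a+b)\\
6 & e_2+e_4 & e_1 & (-1,-1,1,-1) & (2,0,0,-2) & (a,\ -2a-b,\ -b,\ a)\\
7 & e_2-e_3 & -e_4 & & (2,0,0,-2) & (a,\ -2a-2b,\ 0,\ a)
\end{array}
\]
\caption{The routine \ins{Add}. The last two columns are used in the analysis only.}
\label{tab:add}
\end{table}

\begin{lemma}\label{lem:routines}
If a routine starts with $x_3=0$, then it ends with $x_3=0$, and the final value of $\Phi$ is at least the initial one. The runs from $[a,b]$ that end with $\Phi=0$ have no leaks, and their outcomes are exactly the following. $\ins{Check}(c,c')$ keeps $[a,b]$ and requires $c\leq b\leq c'$, \ins{Negate} gives $[a,-b]$, \ins{GuessA} gives any $[a',b]$, \ins{GuessB} gives any $[a,b']$, and \ins{Add} gives $[a,a+b]$.
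\end{lemma}

\begin{proof}
This is immediate for \ins{Check} and \ins{Negate}. The slide of \ins{GuessA} is guarded by $e_3$, so the test forces leak zero, and the routine adds a multiple of $e_1-e_4$. Both slides of \ins{GuessB} are guarded by $e_1+e_4$. So $\Phi$ does not decrease, and it stays the same exactly when there is no leak. In that case the routine adds $t(e_2+e_3)+t'(e_2-e_3)$, and the test says that $t=t'$.

Now consider \ins{Add}. The table shows that $\phi_{i-1}$ guards the slide of step $i$ for every $i\leq7$, and that $\phi_i=\phi_{i-1}+\tau_i$, where we put $\tau_7=0$. Let $x^{(i)}$ be the state after step $i$. By the test of step $i$ and Lemma~\ref{lem:slide},
\[
\langle\phi_i,x^{(i)}\rangle\ \geq\ \langle\phi_{i-1},x^{(i)}\rangle\ \geq\ \langle\phi_{i-1},x^{(i-1)}\rangle .
\]
The initial value of $2\Phi$ is $\langle\phi_0,x^{(0)}\rangle$. Its final value, after the flip, is $\langle\phi_7,x^{(7)}\rangle$. Hence $\Phi$ does not decrease. It stays the same exactly when no slide leaks and $\langle\tau_i,x^{(i)}\rangle=0$ for all $i\leq6$.

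In that case $x^{(i)}=x^{(i-1)}+t_ir_i$. For $i\leq6$ the integer $t_i$ is determined, because $\langle\tau_i,r_i\rangle\neq0$, and $t_7$ is determined by the test $x_3=0$. Starting from $[a,b]$, we get
\[
(t_1,\ldots,t_7)=(-a-b,\ a-b,\ 2a,\ a,\ -2a,\ -2a-b,\ -b)
\]
and the states in the last column. These do form a run, and the flip turns the last state into $[a,a+b]$. \qed
\end{proof}

We reduce from \textsc{3-SAT}, using the encoding by simultaneous incongruences of Stockmeyer and Meyer~\cite{SM}. Let $\psi$ be a formula on $\nu$ variables, with distinct variables in each clause. Let $\pi_1,\ldots,\pi_\nu$ be the first $\nu$ primes, and let $Y$ be their product. We form a list of pairs $(\rho,q)$ with $0\leq\rho<q$. It contains $(\rho,\pi_i)$ whenever $2\leq\rho<\pi_i$. For each clause, it also contains the pair in which $q$ is the product of the primes of its variables, and the residues of $\rho$ modulo these primes are the truth values that falsify the clause. By the Chinese remainder theorem, $\psi$ is satisfiable if and only if some integer $y$ has $y\not\equiv\rho\pmod q$ for all pairs. We may then take $0\leq y<Y$. The list has polynomial length, and every $q$ is polynomial in $\nu$.

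Let \ins{Zero} consist of the eight tests $z(u)\geq0$, which only the zero state passes. The program $\Pi_\psi$ is the following path.
\begin{enumerate}
\item Perform \ins{Zero} and \ins{GuessB}.
\item For each pair $(\rho,q)$, perform \ins{GuessA}, $q$ times \ins{Add}, $\ins{Check}(\rho+1,\rho+q-1)$, \ins{Negate}, $q$ times \ins{Add}, and \ins{Negate}.
\item Perform \ins{GuessA}, \ins{GuessB}, and \ins{Zero}.
\end{enumerate}

\begin{lemma}\label{lem:sat}
If $\Pi_\psi$ has a run, then $\psi$ is satisfiable. If $\psi$ is satisfiable, then $\Pi_\psi$ has a $12Y$-bounded run from the zero state.
\end{lemma}

\begin{proof}
A run starts and ends in the zero state. By Lemma~\ref{lem:routines}, we therefore have $\Phi=0$ between any two routines, and every routine has the outcome listed there. The first step gives $[0,y]$ for some integer $y$. In the round for $(\rho,q)$, the program guesses $a$, and then $b$ goes from $y$ to $y+qa$, to $-y-qa$, to $-y$, and back to $y$. The check can be passed for some $a$ if and only if $y\not\equiv\rho\pmod q$. This proves the first claim.

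Conversely, a solution $0\leq y<Y$ gives a run in which $|a|\leq Y$ and $|b|\leq2Y$ throughout, and in which the last step resets both to zero. All coordinates of $x$ are then at most $6Y$ in absolute value. Hence the values of $z$, and the multipliers $t$ of all slides, are at most $12Y$ in absolute value. \qed
\end{proof}

We apply Section~\ref{sec:programs} to $\Pi_\psi$ with $D=12Y$ and $M=(L+3)D$. The program has polynomial length and $Y$ has polynomially many digits, so this takes polynomial time. The reduction is correct by Lemmas~\ref{lem:compile} and~\ref{lem:sat}. Together with Lemma~\ref{lem:width} and Corollary~\ref{cor:member}, this proves our main result.

\begin{theorem}\label{thm:three}
With binary processing times, \prob{} is NP-complete on conflict graphs of pathwidth at most three and maximum degree at most three.
\end{theorem}

\subsection{Additive approximation}

We next amplify Theorem~\ref{thm:three}. We replace each slot by $R$ labeled copies, and force each subset of a bag to be spread almost evenly over the labels. The number of its slots is then close to a multiple of $R$, even if the schedule has some slack. The estimate is the usual Parseval argument for the discrepancy of Hadamard matrices (see~\cite{AS}).

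Fix $k\geq13$, and let $\ell=k-12$, $R=2^\ell$, and $c=\lfloor2^{k/2-13}/k\rfloor$. Take an instance from Theorem~\ref{thm:three} with makespan bound $N$, and recall that $p_j<N$ for all its jobs. Multiply all processing times by $R$, and put $N'=RN$. Add a set $\Lambda$ of $\ell$ \emph{label jobs}, each with processing time $N'/2$.

A \emph{gate} on jobs $x^1$ and $y^1$, where $p_{x^1}=N'/2$, consists of eight new jobs:
\begin{itemize}
\item An \emph{output} $o^1$ with processing time $N'/2$.
\item Jobs $x^0$, $y^0$, and $o^0$, in conflict with $x^1$, $y^1$, and $o^1$ respectively. Each of these three pairs has total processing time $N'$.
\item A clique of four jobs $g_{\alpha\beta}$ with $\alpha,\beta\in\{0,1\}$. Job $g_{\alpha\beta}$ has half the processing time of $y^\beta$, and is in conflict with $x^{1-\alpha}$, $y^{1-\beta}$, and $o^{1-(\alpha\oplus\beta)}$.
\end{itemize}
For each bag $X$ and each $J\subseteq\Lambda\cup X$ that meets $\Lambda$, list the jobs of $J$ starting with a label job. Add a \emph{chain} of $|J|-1\leq\ell+3$ gates. The first gate is on the first two jobs, and each further gate is on the previous output and the next job.

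The new graph has pathwidth at most $k$. Indeed, we can add $\Lambda$ to all bags, and go through the gates of $X$ one at a time in copies of $X$. Such a copy also holds the job $x^1$ and the eight new jobs, so its size is at most $4+\ell+9=k+1$.

\begin{lemma}\label{lem:addforward}
If the original instance has makespan at most $N$, then the new instance has makespan at most $N'$.
\end{lemma}

\begin{proof}
Use the slots $[N]\times2^\Lambda$. In slot $(t,A)$, run the original jobs of slot $t$ and the label jobs of $A$. In each gate, run $o^1$ when exactly one of $x^1$ and $y^1$ runs. Run $x^0$, $y^0$, and $o^0$ in the complementary slots, and run $g_{\alpha\beta}$ when both $x^\alpha$ and $y^\beta$ run. No conflict is violated. Toggling the first label job of the chain in $A$ is a bijection on the slots that switches $x^1$ and preserves $y^1$. So every job gets the right number of slots. \qed
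\end{proof}

\begin{lemma}\label{lem:addbackward}
If the new instance has makespan at most $N'+c$, then the original instance has makespan at most $N$.
\end{lemma}

\begin{proof}
Consider a feasible schedule in $[N'+c]$. The three pairs and the clique of a gate each have total processing time $N'$, so each of them misses exactly $c$ slots. In a slot that none of them misses, $o^1$ runs if and only if exactly one of $x^1$ and $y^1$ does. Thus the last output of the chain for $J$ gives the parity of the number of running jobs of $J$ in all but $4c(\ell+3)$ slots. (If $|J|=1$, use the label job itself.) This job runs in $N'/2$ slots and is idle in $N'/2+c$ slots.

Fix a bag $X$, and let $f$ be the histogram of $\Lambda\cup X$ over $[N'+c]$. For every $J\subseteq\Lambda\cup X$ that meets $\Lambda$, we get
\[
\Big|\sum_{B\subseteq\Lambda\cup X}(-1)^{|B\cap J|}f(B)\Big|\ \leq\ c+8c(\ell+3)\ \leq\ 8ck\ \leq\ \frac{\sqrt R}{16}.
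\]
For $I\subseteq X$, let $\bar f_X(I)=\frac1R\sum_{A\subseteq\Lambda}f(A\cup I)$. The function $B\mapsto f(B)-\bar f_X(B\cap X)$ has the same signed sums as $f$ when $J$ meets $\Lambda$, and has signed sum zero for all other $J$. By Parseval's identity,
\[
\sum_{I\subseteq X}\sum_{A\subseteq\Lambda}\big(f(A\cup I)-\bar f_X(I)\big)^2\leq\frac{R}{256}.
\]
Let $h_X(I)$ be an integer nearest to $\bar f_X(I)$. All values of $f$ are integers, so the inner sum is at least $R\,(h_X(I)-\bar f_X(I))^2$. As $X$ has at most $16$ subsets, the Cauchy--Schwarz inequality gives $\sum_I|h_X(I)-\bar f_X(I)|\leq1/4$.

The function $\bar f_X$ is nonnegative and vanishes on sets that contain an edge, so the same holds for $h_X$. Its total is $N+c/R$, where $c/R<1/4$, and its sum over the sets containing $j$ is the original $p_j$. By integrality, $h_X$ is a valid histogram for the original instance. For adjacent bags $X$ and $X'$, the restrictions of $\bar f_X$ and $\bar f_{X'}$ to $X\cap X'$ agree. Those of $h_X$ and $h_{X'}$ thus differ by at most $1/2$, and so they agree too. Now apply Lemma~\ref{lem:glue}. \qed
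\end{proof}

For fixed $k$ the reduction takes polynomial time. For $3\leq k\leq12$ the error below is less than one, and Theorem~\ref{thm:three} applies directly. We obtain:

\begin{theorem}\label{thm:additive}
Fix $k\geq3$. For instances of \prob{} with binary processing times and pathwidth at most $k$, it is NP-hard to distinguish optimal makespan at most $N$ from optimal makespan greater than $N+2^{k/2-13}/k$.
\end{theorem}

\section{Unary Processing Times}

In dimension three we could store two integers. We now show that in dimension $k$ we can store almost $2^k$ of them.

\subsection{Integer variables}

A \emph{register program} works on integer variables. It is a rooted tree whose edges carry instructions of three kinds: \emph{guess} $y$, which gives $y$ an arbitrary new value; \emph{require} $c\leq y\leq c'$, for constants $c$ and $c'$; and \emph{require} $y+y'=y''$. Runs are defined as for cube programs, and may start from any values. With two auxiliary variables we can express assignments such as $y\leftarrow c$ and $y\leftarrow y'\pm y''$, by guessing the result and requiring it to be correct.

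Let $k\geq7$, $d=\lceil k/2\rceil$, and $\ell=\lfloor k/2\rfloor$. For $\alpha\in\{0,1\}^d$, we call the face $\{\alpha\}\times\{0,1\}^\ell$ a \emph{cell}. Its \emph{content} is the vector $z(\alpha,\cdot)$, and we use the same letter for a cell and its content. Two cells are \emph{adjacent} if their indices $\alpha$ differ in one coordinate. We reserve one cell as the \emph{hole} and eight cells $W,A_1,\ldots,A_7$ as workspace. The others are \emph{data cells}. The variables are the entries $R(u)$, where $R$ is a data cell and $u\neq\mathbf{0}$. Their number is
\[
m=(2^d-9)(2^\ell-1)=2^k-O(2^{k/2}).
\]
Given values for the variables, we define their \emph{canonical state} as follows. The entries $R(\mathbf0)$ make each data cell sum to zero, $W$ is minus the sum of the data cells, and all other cells are zero. Every facet then sums to zero.

\begin{lemma}\label{lem:registers}
A register program $\Pi$ on these $m$ variables, with $L\geq1$ instructions, can be translated into a cube program $\Pi'$ of dimension $k$ with $2^{O(k)}L$ instructions, which is a path if $\Pi$ is. If $\Pi'$ has a run from $z$, then $\Pi$ has a run from the values stored in $z$. If $\Pi$ has a run with all values in $[-B,B]$, then $\Pi'$ has a $2^{k+2}B$-bounded run from the canonical state of its initial values.
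\end{lemma}

\begin{proof}
The program $\Pi'$ first tests that every cell has a nonnegative sum. The total is zero, so every cell then sums to zero, and our operations will maintain this. We can therefore require a content to be zero by testing that its entries are nonnegative. We do so for the hole.

Let $R$ and $R'$ be adjacent cells, and let $F$ be the facet that contains $R$ and not $R'$. The operation $\ins{Mix}(R,R')$ is $\ins{Move}(F,R)$ followed by $\ins{Test}(R',0)$. After the move, the sum of $R'$ is $g(R)=-g(F\setminus R)$. So the test forces $g=0$ outside $R$. Thus \ins{Mix} replaces the two contents by any two zero-sum vectors with the same vector sum. The operation $\ins{Opp}(R,R')$ tests $R(u)+R'(u)\geq0$ for every $u$, each time on a face with two points. It succeeds if and only if $R'=-R$.

We extend both operations to any two cells $R,R'$ other than the hole, as in a sliding puzzle. A content is shifted into an adjacent hole by mixing the two cells and requiring the first to be zero. Advance the content of $R'$ along a shortest path until it is adjacent to $R$. Before each step, bring the hole to the next cell of this path without disturbing the two operands. This is possible because the $d$-cube is $3$-connected. Then perform the operation, and undo all shifts in reverse order.

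This gives the following operations on contents.
\begin{itemize}
\item To guess $R$, perform $\ins{Mix}(R,W)$.
\item To require $R+R'=R''$, guess $A_1$ and $A_2$. Perform $\ins{Opp}(A_1,R)$, $\ins{Opp}(A_2,R')$, and $\ins{Mix}(A_1,A_2)$. Require $A_2=0$, and perform $\ins{Opp}(A_1,R'')$.
\item To require $c\leq R(u)\leq c'$, test $R(u)\geq c$, guess $A_1$, perform $\ins{Opp}(A_1,R)$, and test $A_1(u)\geq-c'$.
\item To require $R(u)=R'(u)$, guess $A_3$, and require $A_3+R'=R$ and $A_3(u)=0$.
\end{itemize}
The third operation is the range instruction of $\Pi$. To guess a variable $R(u)$, guess $A_4$ and require it to agree with $R$ everywhere. Then guess $R$ and require it to agree with $A_4$ outside $\{u,\mathbf0\}$.

To require $y+y'=y''$, where $y=R(u)$, guess $A_5$. Require $A_5(u)=R(u)$, and require $A_5$ to vanish outside $\{u,\mathbf0\}$. Then $A_5(\mathbf0)=-y$. In the same way obtain $A_6(\mathbf0)=-y'$ and $A_7(\mathbf0)=-y''$. Now guess $A_4$, and require $A_5+A_6=A_4$ and $A_4(\mathbf0)=A_7(\mathbf0)$.

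Each of these sequences acts on the variables exactly as the instruction it replaces. When we simulate a run with values in $[-B,B]$, all contents except $W$ have entries of absolute value at most $2^{\ell+1}B$. The sum of all contents stays zero, so the entries of $W$ are at most $2^{k+1}B$ in absolute value. Each chosen $g$ is a difference of two contents, and the bound follows. \qed
\end{proof}

Suppose that $B\geq1$ bounds the absolute values of the constants of $\Pi$, and that $\Pi$ has a run with values in $[-B,B]$ if it has a run at all. Apply Section~\ref{sec:programs} to $\Pi'$, with $D=2^{k+2}B$ and the least permitted $M$. By Lemmas~\ref{lem:width}, \ref{lem:compile}, and~\ref{lem:registers}, we get an instance of width at most $k$, with $2^{O(k)}L$ jobs and $N\leq2^{O(k)}LB$, that is feasible if and only if $\Pi$ has a run. We call this \emph{compiling} $\Pi$.

\subsection{XALP-completeness}

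Take an instance of \textsc{Precoloring Extension} with a graph $H$, $q$ colors, and a rooted decomposition of width $w$. We may assume $q\leq|V(H)|$, as otherwise the answer is yes. We write a register program that follows the decomposition, and keeps the color of the $i$th vertex of the current bag in a variable $y_i$.

On entering a bag, the program copies $y_1,\ldots,y_{w+1}$ to a second set of variables. From these it restores, in their new places, the colors of the vertices shared with the parent bag. It guesses the other colors, and requires each to lie in $[q]$ or to equal the precolor if there is one. For each edge in the bag, with colors $y_i$ and $y_{i'}$, it guesses $t\in\{0,1\}$. It computes $y_i-y_{i'}+qt$ by repeated addition, and requires the result to lie between $1$ and $q-1$. This is possible exactly when $y_i\neq y_{i'}$.

The program has a run if and only if the precoloring extends, and values in $[-2q,2q]$ suffice. It has polynomial length and $2w+O(1)$ variables, so we can compile it with $k=\log_2(w+1)+O(1)$. All numbers in the resulting instance are polynomially bounded, and a path decomposition yields a path decomposition. The register program is produced bag by bag, and Lemma~\ref{lem:registers} replaces one instruction at a time. So the whole reduction needs only $f(w)+O(\log|I|)$ space. With Corollary~\ref{cor:member} we get:

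\begin{theorem}\label{thm:xalp}
With unary processing times, \prob{} is XALP-complete parameterized by treewidth and XNLP-complete parameterized by pathwidth.
\end{theorem}

\subsection{The exponent}

To show that Theorem~\ref{thm:dp} is tight, we store a truth assignment in the binary digits of several numbers, with $b$ digits per number. A register program \emph{checks} a clause with at most $r$ literals as follows. It sets a counter to zero. For each literal, it takes the number $y$ that holds the variable of this literal and sets $s\leftarrow0$. It then repeats $b$ times: guess $t\in\{0,1\}$ and set $s\leftarrow2s+t$. At the digit of the literal, it adds $t$ to the counter, or $1-t$ if the literal is negative. After the last digit it requires $s=y$. Finally, it requires the counter to lie in $[r]$. A check takes $O(rb)$ instructions and $O(1)$ auxiliary variables, with values at most $2^b+r$.

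\begin{lemma}\label{lem:pw}
Fix $r$ and $\varepsilon>0$, and fix a sufficiently large $k$. An $r$-CNF formula on $\nu$ variables can be transformed in polynomial time into an equivalent instance, written in binary, with pathwidth at most $k$, $\nu^{O(1)}$ jobs, and $p<N\leq2^{(1+\varepsilon)\nu/2^k}\nu^{O(1)}$.
\end{lemma}

\begin{proof}
For large $k$, at least $2^k/(1+\varepsilon)$ of the $m$ variables remain after the auxiliary ones are set aside. They hold all truth values with $b=\lceil(1+\varepsilon)\nu/2^k\rceil$ digits each. Compile the path that checks all clauses, with $B=2^b+r$. \qed
\end{proof}

For treewidth, we store the assignment in a single bag of $k+1$ jobs, which has twice as many counts. A branch attached to this bag sees only $k$ of its jobs, and hence only half of the stored numbers. The task is to let each branch see the variables of the clauses that it checks.

\begin{lemma}\label{lem:tw}
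Fix $r$, $\Delta$, and $\varepsilon>0$, and fix a sufficiently large $k$. An $(r,\Delta)$-formula on $\nu$ variables can be transformed in polynomial time into an equivalent instance, written in binary, with treewidth at most $k$, $\nu^{O(1)}$ jobs, and $p<N\leq2^{(1+\varepsilon)\nu/2^{k+1}}\nu^{O(1)}$.
\end{lemma}

\begin{proof}
Let $K=\ell+1$ and $b=\lceil(1+\varepsilon)\nu/2^{k+1}\rceil$. We may assume that $\nu\geq K$ and that every variable occurs in a clause. Set one data cell aside for auxiliary variables. A \emph{location} is a pair $(\alpha,T)$, where $\alpha$ indexes one of the other data cells and $\emptyset\neq T\subseteq[K]$. There are $\mu=(2^d-10)(2^K-1)$ locations, and $\mu b\geq(1+\varepsilon/2)\nu$ for large $k$.

Distribute the clauses evenly over $K$ \emph{branches}. For a Boolean variable $v$, let $\Gamma(v)\subseteq[K]$ be the set of branches in which it occurs, so that $1\leq|\Gamma(v)|\leq\Delta$. We say that $(\alpha,T)$ \emph{suits} $v$ if $T\cap\Gamma(v)=\emptyset$. We claim that each Boolean variable can be put in a location that suits it, with at most $b$ variables per location. Such a placement can then be found by bipartite matching.

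We verify Hall's condition for a nonempty set $U$ of variables. If $K>\Delta$, a single variable is suited by at least $2^{-\Delta-1}\mu$ locations. This settles the case $|U|\leq2^{-\Delta-1}\nu$, so suppose that $U$ is larger. A branch has at most $2\Delta\nu/K$ clauses. Hence each $\Gamma(v)$ meets $\Gamma(v')$ for at most $2r\Delta^2\nu/K$ variables $v'$. We can thus greedily pick $t\geq K/(2^{\Delta+2}r\Delta^2)$ variables of $U$ whose sets $\Gamma(v)$ are pairwise disjoint. A uniformly random $T\subseteq[K]$ meets all these sets with probability at most $(1-2^{-\Delta})^t$, which tends to zero as $k$ grows. So for large $k$, at least $\mu/(1+\varepsilon/2)\geq\nu/b$ locations suit some variable of $U$. This proves the claim.

Now create $k+1$ \emph{central jobs} $a_1,\ldots,a_d,c_1,\ldots,c_K$, each with processing time $N/2$. Here $N=2^kM$, and $M$ is even and chosen below. Given a schedule, write their histogram minus $M/2$ as $z(\alpha,I)$, with $\alpha\in\{0,1\}^d$ and $I\subseteq[K]$. The number stored at a location is
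\[
y(\alpha,T)=\sum_{I\supseteq T}z(\alpha,I).
\]
The input jobs of branch $i$ are all central jobs except $c_i$. Its initial state is therefore $z_i(\alpha,I)=z(\alpha,I)+z(\alpha,I\cup\{i\})$, for $I\subseteq[K]\setminus\{i\}$. If $i\notin T$, then $y(\alpha,T)$ is the sum of the variables $z_i(\alpha,I)$ with $I\supseteq T$. So branch $i$ can compute every number that it needs. Let $\Pi_i$ be the register program that does so and checks the clauses of branch $i$.

Compile all the $\Pi_i$ on these input jobs, with $B=2^{2K+b}+r$ and the least even $M$ that is large enough for all of them. Then $N\leq2^b\nu^{O(1)}$. Attaching their decompositions to the bag of central jobs gives width $k$. In a feasible schedule, all branches check their clauses against the digits of the same numbers $y(\alpha,T)$. So the formula is satisfiable.

Conversely, a satisfying assignment gives numbers $0\leq y(\alpha,T)<2^b$. Put $y(\alpha,\emptyset)=0$, and define $z(\alpha,I)=\sum_{T\supseteq I}(-1)^{|T\setminus I|}y(\alpha,T)$. By M\"obius inversion, these contents sum to zero and store the given numbers. Let $W$ hold minus their sum, and let all other cells be zero. Then every facet sums to zero and $|z|\leq2^{k+1+b}\leq M/2$. So $z+M/2$ is the histogram of a schedule of the central jobs. Each $z_i$ is a canonical state, and $\Pi_i$ has a run from its values that stays in $[-B,B]$. By Lemmas~\ref{lem:registers} and~\ref{lem:compile}, the schedule extends to every branch. \qed
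\end{proof}

\begin{theorem}\label{thm:seth}
Assume SETH, and let $0<\varepsilon<1$. For every sufficiently large fixed $k$, \prob{} has no $O^*(p^{(1-\varepsilon)2^k})$-time algorithm for pathwidth $k$, and no $O^*(p^{(1-\varepsilon)2^{k+1}})$-time algorithm for treewidth $k$.
\end{theorem}

\begin{proof}
Choose $r$ and $\Delta$ for $\delta=\varepsilon^2/2$, and let $k$ be large enough for Lemmas~\ref{lem:pw} and~\ref{lem:tw}. Either algorithm would decide $(r,\Delta)$-formulas in time $2^{(1-\varepsilon^2)\nu}\nu^{O(1)}=O(2^{(1-\delta)\nu})$. \qed
\end{proof}

\begin{corollary}\label{cor:chromatic}
Assume ETH. Then \prob{} with unary processing times has no $f(k)\cdot|I|^{o(2^k)}$-time algorithm for pathwidth $k$. Moreover, \textsc{Chromatic Number} has no $f(k)\cdot n^{o(2^k)}$-time algorithm for modular pathwidth $k$, or for clique-width $k$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:pw} with $r=3$ and $\varepsilon=1$. In unary, the instance has size at most $2^{2\nu/2^k}\nu^{O(1)}$. The same bound holds for the number of vertices after each job $j$ is replaced by a clique of $p_j$ twins. The chromatic number of this graph is the optimal makespan. Its modular pathwidth is at most $k$, so its clique-width is at most $k+2$~\cite[Lemma~1]{Lampis}. For any $\delta>0$ and a large enough fixed $k$, each of the algorithms would thus solve \textsc{3-SAT} in $O(2^{\delta\nu})$ time. \qed
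\end{proof}

\section{Discussion}

We have shown that preemptive makespan minimization with binary processing times becomes NP-hard at width three, and that under SETH the histogram algorithms have asymptotically optimal exponents. Giving all jobs the due date $N$ transfers the NP-, XNLP-, and XALP-hardness to the preemptive versions of the objectives $L_{\max}$ and $\sum T_j$ studied in~\cite{BHL}.

Several questions remain. Our graphs of pathwidth three are not planar, since three test jobs of degree three already give a $K_{3,3}$ minor. Is the problem NP-hard on planar graphs of pathwidth three? Our jobs also have many different lengths, so the reduction does not cover $b$-fold coloring, where all processing times equal one binary number $b$. Finally, we do not know whether $2^{k/2}$ is, up to factors polynomial in $k$, the smallest additive error that can be achieved in polynomial time at width $k$.

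\end{document}
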